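# Exact Range-Only Bearing Filters for a Diffusing Landmark

Claude

*Autonomous unpublished manuscript*

**Abstract.** Range-only localization algorithms describe the unknown bearing of a landmark by one estimate or by finitely many hypotheses. We ask when such a description can be exact. The setting is a single Brownian landmark in $\mathbb R^n$, $n\ge2$, with a smooth positive prior on its bearing and continuous, noise-free range measurements. We show that along a smooth preplanned trajectory the posterior lies in no finite-dimensional Lipschitz family, unless the velocity is constant. Feedback removes this obstruction. Among smooth acceleration laws that depend on the range and on a range-weighted clock, a finite-dimensional filter exists exactly for those proportional to the inverse cube of the range. We also give a zigzag manoeuvre under which the posterior is a von Mises–Fisher density centred at a single bearing estimate, up to an exponential transient and a mean error of the order of the zigzag period. As the period tends to zero, this design attains a long-run bound on the trade-off between bearing accuracy and radial motion. The bound holds for all estimators and all policies with bounded product of speed and range.

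## I. Introduction

Underwater vehicles and indoor robots often have to locate a beacon with an acoustic or radio ranging device alone. A range confines the beacon to a circle or a sphere, and the bearing must be inferred from the way the range responds to the motion of the agent. This is the central difficulty of range-only simultaneous localization and mapping. It becomes a filtering problem as soon as the beacon drifts or the odometry is noisy.

Practical algorithms approximate the posterior by a Gaussian after a delayed initialization [2], by several hypotheses [3], or by particles [4]. Observer-based designs [5], [6] converge globally under excitation, but do not compute the exact posterior. Marcantoni, Jayawardhana and Bunte [1] proposed an estimator that keeps only one angle per static landmark. They distinguish straight motion, where a mirror solution persists, from curved motion, and leave moving landmarks for future work. Their design raises a basic question. How much information is lost by keeping one angle, or any finite number of parameters, and does the answer depend on how the agent moves?

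Exact finite-dimensional filters are rare. They exist for the drifts of Beneš [7] and for drifts constructed for the purpose [8], and they do not exist for the cubic sensor [9]. On spheres, von Mises–Fisher filters are used as approximations [10]. The closest exact result for range measurements is due to Rogers and Pitman [11]: for a Brownian motion with constant drift started at the origin, the direction given the past of the norm is von Mises–Fisher. This corresponds to straight motion. For control from magnitude measurements, Kjellqvist [12] obtains finite-dimensional minimax information states when each measurement has boundedly many preimages, which excludes ranges in dimension $n\ge2$.

In this paper we consider one Brownian landmark whose range is measured continuously and without noise. We obtain three results.

1. A preplanned $C^2$ velocity admits a finite-dimensional filter, in the Lipschitz sense defined below, if and only if it is constant. Within a class of $C^1$ acceleration feedback laws, such a filter exists if and only if the acceleration is proportional to the inverse cube of the range (Theorem III.2). These laws include curved motions.
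2. Under a zigzag across the estimated line of sight, one bearing describes the whole posterior, up to a transient and a mean error of the order of the period (Theorem III.4). No small-noise assumption is made. In the plane, the update is a continuous-time form of the correction term of [1].
3. For policies with bounded product of speed and range, bearing accuracy and radial motion obey an inequality. The zigzag attains it in the limit of short periods and long horizons, at every level of accuracy (Theorem III.5).

The last two results have precedents in phase tracking. The stationary error of a first-order phase-locked loop is von Mises [13], and Berry and Wiseman [14] use a leaky correlator whose modulus is kept deterministic by quadrature feedback. We use the same device. The difference here is that the motion which produces the measurement also moves the unknown bearing. Our proofs also draw on the gauge transformation of robust filtering [15] and on the entropy balance of filters [16].

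Section II states the problem and the tools. Section III derives the posterior and analyzes its dimension, contraction, convergence and optimality. Section IV evaluates the resulting formulas.

## II. Preliminaries and Problem Formulation

We write $\mathbb S$ for the unit sphere of $\mathbb R^n$, $n\ge 2$, and $\sigma$ for its uniform probability measure. The gradient and Laplacian on $\mathbb S$ are $\nabla$ and $\Delta$, and $\Pi_v=I-vv^\top$. Densities are taken with respect to $\sigma$. The von Mises–Fisher density with parameter $\xi\in\mathbb R^n$ is $\pi_\xi(v)\propto e^{\xi\cdot v}$.

### A. System description and problem formulation

Consider an agent at position $p$ and a landmark at position $l$, with

$$dp=u\,dt,\qquad dl=\nu\,dB,\qquad y=\|l-p\|. \tag{1}$$

Here $B$ is a standard Brownian motion, $\nu>0$ is known, and $y$ is measured at all times. The same relative dynamics describe a static landmark seen by an agent with Brownian odometry error. The bearing is $v=(l-p)/y$. Throughout, $y_0>0$ is known, and $v_0$ is independent of $B$ and has a smooth positive density $\rho_0$.

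The agent can compute the clock, the scaled input and the scaled output

$$\tau=\nu^2\int_0^t\frac{dt'}{y^2},\qquad w=\frac{y\,u}{\nu^2},\qquad z=\log\frac y{y_0}-\frac{n-2}2\,\tau .$$

Processes are indexed by $\tau$ from now on, while a dot still denotes $d/dt$. Itô's formula gives, for a Brownian motion $W$,

$$dz=v\cdot(dW-w\,d\tau),\qquad dv=\Pi_v(dW-w\,d\tau)-\tfrac{n-1}2v\,d\tau. \tag{2}$$

Let $\mathbb Q$ be the law of (2) for $w=0$ and $v_0\sim\sigma$. Under $\mathbb Q$, the output $z$ is a Brownian motion and $v$ is an independent, stationary and reversible spherical Brownian motion. We put $dN=dv+\frac{n-1}2v\,d\tau$, so that $N$ is a $\mathbb Q$-martingale.

Let $\mathcal Y_\tau$ be the filtration of $z$. A *policy* is a $\mathcal Y$-progressively measurable process $w$ whose paths are $\mathbb Q$-almost surely locally bounded. The closed loop lives up to a clock reading $\tau_\infty$. This is infinite if $w$ is bounded, but it can be finite if the agent recedes. By Girsanov's theorem and localization, the closed-loop law $\mathbb P$ up to time $\tau$, restricted to $\{\tau<\tau_\infty\}$, has the $\mathbb Q$-density

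$$L_\tau=\rho_0(v_0)\exp\Big(-\int_0^\tau w\cdot(v\,dz+dN)-\frac12\int_0^\tau\|w\|^2ds\Big). \tag{3}$$

On this event, the posterior density $\rho_\tau$ of $v_\tau$ given $\mathcal Y_\tau$ satisfies

$$\int f\rho_\tau\,d\sigma\;\propto\;\mathbb E_{\mathbb Q}[L_\tau f(v_\tau)\mid\mathcal Y_\tau]. \tag{4}$$

We say that a policy *admits a finite-dimensional filter* if there are an open set $\Theta\subset\mathbb R^d$ and a locally Lipschitz map $\Gamma:\Theta\to L^1(\sigma)$ such that, for every $\tau>0$, we have $\rho_\tau\in\Gamma(\Theta)$ almost surely on $\{\tau<\tau_\infty\}$. This covers mixtures with any fixed number of smoothly parameterized hypotheses, and time may be one of the parameters. The Lipschitz condition excludes space-filling encodings. We do not require the parameters to be computed recursively, which strengthens the negative results.

**Exact Range-Only Filtering Problem:** For the system (1), determine which motions admit a finite-dimensional filter, and find a motion for which a single bearing describes the posterior.

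### B. Contraction theory and diffusion on the sphere

We measure the distance between positive functions by Hilbert's projective metric $d_H(f,g)=\operatorname{osc}\log(f/g)$, where $\operatorname{osc}=\sup-\inf$. Two probability densities satisfy $f\ge e^{-d_H(f,g)}g$, and hence $\int|f-g|\,d\sigma\le2d_H(f,g)$.

**Lemma II.1** (Birkhoff [17]). *A linear operator $G$ that preserves positivity does not increase $d_H$. If $C^{-1}\int f\,d\sigma\le Gf\le C\int f\,d\sigma$ for all $f\ge0$, then $G$ contracts $d_H$ by the factor $\tanh(\log C)<1$.*

**Lemma II.2** (Varadhan; see [18, Sec. 5.2]). *The transition density $\mathcal H_s$ of spherical Brownian motion satisfies $-2s\log\mathcal H_s(x,x')\to\operatorname{dist}(x,x')^2$ as $s\to0$, uniformly on $\mathbb S\times\mathbb S$.*

We also need a time-reversed form of Girsanov's theorem.

**Lemma II.3.** *Let $g:[0,\tau]\to\mathbb R^n$ be deterministic, measurable and bounded, and put*

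$$M_\tau(g)=\exp\Big(-\int_0^\tau g\cdot dN+\int_0^\tau\big[(n-1)\,g\cdot v-\tfrac12\|\Pi_vg\|^2\big]ds\Big).$$

*Then $M_\tau(g)\,\mathbb Q$ is a probability measure. Under it, $X_s=v_{\tau-s}$ is the diffusion with generator $\frac12\Delta+g_{\tau-s}\cdot\nabla$ and initial law $\sigma$.*

*Proof.* Under $\mathbb Q$, the process $X$ is a spherical Brownian motion with martingale part $d\tilde N=dX+\frac{n-1}2X\,ds$. For a step function $g$,

$$\int_0^\tau g_{\tau-s}\cdot d\tilde N_s=-\int_0^\tau g\cdot dv+\frac{n-1}2\int_0^\tau g\cdot v\,ds=-\int_0^\tau g\cdot dN+(n-1)\int_0^\tau g\cdot v\,ds .$$

The equality of the outer terms extends to bounded $g$ by $L^2$ approximation. Thus $M_\tau(g)$ is the Girsanov density that adds the drift $\Pi_Xg_{\tau-s}$ to $X$. $\square$

## III. Bearing Filter Design

The design starts from a linear filter that correlates the input with the increments of the range:

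$$d\xi=-w\,\big(dz+(n-1)\,d\tau\big)-\tfrac{n-1}2\,\xi\,d\tau,\qquad b=\xi+w. \tag{5}$$

Its initial value $\xi_0\in\mathbb R^n$ is arbitrary. The next proposition identifies the part of the posterior that this filter misses. The partial differential equations are solved separately for each measured path, in the Feynman–Kac sense.

**Proposition III.1.** *(a) For every policy, $\rho_\tau\propto e^{\xi_\tau\cdot v}U_\tau$, where*

$$\partial_\tau U=\tfrac12\Delta U+b\cdot\nabla U-\tfrac12(b\cdot v)^2U,\qquad U_0=\rho_0e^{-\xi_0\cdot v}. \tag{6}$$

*(b) If $u$ is continuously differentiable in $t$ and $a=\nu^{-4}y^3\dot u$, then*

$$\rho_\tau\propto e^{-w_\tau\cdot v}\,\Psi_\tau,\qquad \partial_\tau\Psi=\tfrac12\Delta\Psi+(a\cdot v)\Psi,\qquad\Psi_0=\rho_0e^{w_0\cdot v}. \tag{7}$$

*Proof.* (a) Since $z$ and $N$ have no covariation,

$$d(\xi\cdot v)=-(w\cdot v)\,dz+\xi\cdot dN-(n-1)\,b\cdot v\,d\tau .$$

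We use this to eliminate the $dz$ integral from (3). With $\|\Pi_vb\|^2=\|b\|^2-(b\cdot v)^2$ we obtain, up to a $\mathcal Y_\tau$-measurable factor,

$$L_\tau\propto e^{\xi_\tau\cdot v_\tau}U_0(v_0)Z_{0,\tau},\qquad Z_{s,\tau}=\frac{M_\tau(b)}{M_s(b)}\exp\Big(-\frac12\int_s^\tau(b\cdot v)^2dr\Big).$$

Given $z$, the function $b$ is deterministic and the $\mathbb Q$-law of $v$ is unchanged. With $b$ frozen in this way, Lemma II.3 shows that

$$G_{s,\tau}f(v)=\mathbb E_{\mathbb Q}[f(v_s)Z_{s,\tau}\mid v_\tau=v] \tag{8}$$

is the Feynman–Kac solution operator of (6). The claim follows from (4).

(b) We have $w\cdot v=\nu^{-2}u\cdot(yv)$ and $d(yv)=y(v\,dz+dN)$. Therefore $d(w\cdot v)=a\cdot v\,d\tau+w\cdot(v\,dz+dN)$, and

$$L_\tau\propto e^{-w_\tau\cdot v_\tau}\Psi_0(v_0)\exp\int_0^\tau a\cdot v\,ds .$$

By reversibility, (4) gives (7) with

$$\Psi_\tau(v)=\mathbb E_v\Big[\Psi_0(X_\tau)\exp\int_0^\tau a_{\tau-s}\cdot X_s\,ds\Big], \tag{9}$$

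where $X$ is a spherical Brownian motion started at $v$. $\square$

### A. Dimension analysis

By (7), past measurements enter $\Psi$ only through $y^3\dot u$. This leads to our main result.

**Theorem III.2.** *Consider the system (1).*

*(i) A preplanned velocity $u\in C^2([0,\infty);\mathbb R^n)$ admits a finite-dimensional filter if and only if it is constant.*

*(ii) Let $\dot u=F(\tau,y)$, with $F\in C^1([0,\infty)\times(0,\infty);\mathbb R^n)$ and $u(0)$ given. This policy admits a finite-dimensional filter if and only if*

$$F(\tau,y)=\nu^4\,\frac{a(\tau)}{y^3} \tag{10}$$

*for some function $a$. In that case $\rho_\tau\propto\Psi_\tau\exp(-y\,u\cdot v/\nu^2)$, and $\Psi$ does not depend on the measurements.*

*Proof.* Under (10), which includes constant velocity, $\Psi$ is a deterministic classical solution of (7). The normalization of $e^{-w\cdot v}\Psi_\tau$ is a locally Lipschitz function of $(\tau,w)$. This proves sufficiency.

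For necessity, suppose that the stated condition fails and that a filter of dimension $d$ exists. Put $m=d+n+2$. We show that the measured path moves $\Psi$ in $m$ independent directions.

*Step 1: the range as a control.* We choose three ranges $y_i$ and three numbers $\eta_i$ with zero sum. If the range switches rapidly and spends the fraction $\frac13+\ell(\tau)\eta_i$ of the clock at $y_i$, the local average of $a$ will be $a^0+\ell a^1$. Here $a^0,a^1$ are the following continuous functions.

In case (ii), choose $\tau_*>0$ and $y_1,y_2$ with $y_1^3F(\tau_*,y_1)\ne y_2^3F(\tau_*,y_2)$. Take any $y_3>0$ and $\eta=(1,-1,0)$, and set

$$a^0=\tfrac13\nu^{-4}\sum_iy_i^3F(\tau,y_i),\qquad a^1=\nu^{-4}\sum_i\eta_iy_i^3F(\tau,y_i).$$

In case (i), take $y_i=i$ and $\eta=(5,-8,3)$. Then $\sum\eta_iy_i^2=0$, so the averaged physical time $\bar t=14\tau/(3\nu^2)$ does not depend on $\ell$. Set $a^0=12\nu^{-4}\dot u(\bar t)$ and $a^1=22\nu^{-4}\dot u(\bar t)$, and choose $\tau_*>0$ at which $\dot u(\bar t)\neq0$.

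In both cases $a^1(\tau_*)\ne0$. We write $\Psi[a]$ for (9) at $\tau=\tau_*$.

*Step 2: independent directions.* Let $e$ be the direction of $a^1(\tau_*)$, and put

$$h_s=a^1(\tau_*-s)\cdot X_s,\qquad V=\Psi_0(X_{\tau_*})\exp\int_0^{\tau_*}a^0(\tau_*-s)\cdot X_s\,ds .$$

The weight $V$ lies between two positive constants. For small $\varepsilon>0$ and $\alpha_j=j/(m+1)$, $j=1,\dots,m$, define

$$D_0(v)=\mathbb E_v[Ve^{\kappa h_\varepsilon}],\qquad D_j(v)=\mathbb E_v[Ve^{\kappa h_\varepsilon}h_{\alpha_j\varepsilon}].$$

Let $v$ be at distance $\theta\in(0,\pi)$ from $e$, and weight the law of $X$ by $e^{\kappa h_\varepsilon}$. As $\kappa\to\infty$, the density of $X_{\alpha_j\varepsilon}$ tends to a multiple of

$$\mathcal H_{\alpha_j\varepsilon}(v,x)\,\mathcal H_{(1-\alpha_j)\varepsilon}(x,e_\varepsilon),$$

where $e_\varepsilon$ is the direction of $a^1(\tau_*-\varepsilon)$. By Lemma II.2, as $\varepsilon\to0$ this law concentrates at the minimizer of

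$$\operatorname{dist}(v,x)^2/\alpha_j+\operatorname{dist}(x,e)^2/(1-\alpha_j).$$

The minimizer is unique and lies at distance $(1-\alpha_j)\theta$ from $e$. The additional weight $V$ does not affect concentration at a point. Hence, taking $\varepsilon$ small and then $\kappa$ large, we can make $D_j(v)/D_0(v)$ arbitrarily close to $\|a^1(\tau_*)\|\cos((1-\alpha_j)\theta)$.

These $m$ cosines are linearly independent on $(0,\pi)$. So there are points $v_1,\dots,v_m$ and values $\varepsilon,\kappa$ with $\det[D_j(v_i)]\ne0$. By dominated convergence, this remains true when $h_\varepsilon$ and the $h_{\alpha_j\varepsilon}$ are replaced by averages of $h$ over sufficiently short intervals. After this replacement, $D_1,\dots,D_m$ are the partial derivatives at $\lambda=0$ of

$$\lambda\mapsto\Psi[a^0+\ell_\lambda a^1],\qquad\ell_\lambda=\kappa\chi_0+\sum_{j=1}^m\lambda_j\chi_j,$$

for suitable step functions $\chi_0,\dots,\chi_m$.

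The $D_j$ are continuous and linearly independent, so their Gram matrix is invertible. Fix $f_j=D_j$ and define $\Lambda(a)=\big(\int f_j\Psi[a]\,d\sigma\big)_{j\le m}$. With the $f_j$ and $\chi_j$ held fixed, the Jacobian determinant of $\lambda\mapsto\Lambda(a^0+\ell_\lambda a^1)$ at $0$ is an entire function of $\kappa$ that is not identically zero. It is therefore nonzero for some arbitrarily small $\kappa$. We choose such a $\kappa$ and a closed ball of parameters $\lambda$ on which the map is a diffeomorphism and all fractions $\frac13+\ell_\lambda\eta_i$ are positive.

*Step 3: realization by measured paths.* Let $\mathcal C$ be the space of continuous paths $z$ on $[0,\tau_*]$ with $z_0=0$. Each path determines $y$, the time $t=\nu^{-2}\int y^2d\tau$, and hence a function $a[z]$. By the smoothness assumptions, $\Phi(z)=\Lambda(a[z])$ is a $C^1$ map from $\mathcal C$ to $\mathbb R^m$.

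Divide each interval on which all $\chi_j$ are constant into $k$ equal cells. In each cell, let the range take the values $y_i$ for the fractions $\frac13+\ell_\lambda\eta_i$. Mollify the corresponding $z$ at scale $k^{-2}$, and cut it off on $[0,k^{-2}]$ so that it starts at $0$. The resulting paths $z_{k,\lambda}$ are uniformly bounded. They depend smoothly on $\lambda$, because the switching times are affine in $\lambda$.

The functions $a[z_{k,\lambda}]$ are uniformly bounded, and their primitives converge to that of $a^0+\ell_\lambda a^1$, uniformly in $\tau$ and $\lambda$. Since $X$ has continuous paths, (9) and dominated convergence give $\Phi(z_{k,\lambda})\to\Lambda(a^0+\ell_\lambda a^1)$ uniformly in $\lambda$.

By invariance of the Brouwer degree, the image of $\lambda\mapsto\Phi(z_{k,\lambda})$ contains a ball for large $k$. By Sard's theorem, this map has an invertible derivative somewhere. Hence $D\Phi$ is onto at some path $z^*\in\mathcal C$.

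*Step 4: contradiction.* Choose smooth paths $g_1,\dots,g_m\in\mathcal C$ such that the vectors $D\Phi(z)g_j$ form a basis for all $z$ in a neighbourhood $O$ of $z^*$. Wiener measure is the product of a nondegenerate Gaussian on the span of the $g_j$ and an independent remainder. On each slice of $O$ parallel to this span, $\Phi$ is a local diffeomorphism. By Fubini's theorem, the part of $O$ that $\Phi$ maps into a given Lebesgue-null set has Wiener measure zero.

On the other hand, the assumed filter and (7) give $\Psi_{\tau_*}=\alpha e^{w\cdot v}\Gamma(\vartheta)$ for some $(\alpha,w,\vartheta)\in\mathbb R^{1+n}\times\Theta$. This holds for Wiener-almost every $z$, because $L_{\tau_*}>0$. So $\Phi(z)$ lies almost surely in a locally Lipschitz image of an open subset of $\mathbb R^{m-1}$, which is Lebesgue-null in $\mathbb R^m$. Since $O$ has positive Wiener measure, this is a contradiction. $\square$

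At constant velocity, (7) preserves every mirror symmetry of the prior that fixes the line of travel. So the only smooth preplanned motions with an exact finite-dimensional filter cannot resolve the mirror ambiguity. In (10), by contrast, the function $a$ may turn arbitrarily. The profile $\Psi$ can be computed offline, like the covariance of a Kalman filter. Apart from its own velocity, the agent stores only the clock.

### B. Contraction analysis

Theorem III.2 gives no bound on the speed produced by (10), and $\Psi$ need not have a simple shape. We now ask when the linear filter (5) alone describes the posterior. By (6), the obstruction is the term $(b\cdot v)^2$. Define

$$A(s,\tau)=\int_s^\tau\Big(bb^\top-\frac{\|b\|^2}nI\Big)dr,\qquad\epsilon_j=\sup_{\tau\in[j,j+1]}\|A(j,\tau)\|,\qquad\delta(\tau)=d_H(\rho_\tau,\pi_{\xi_\tau}).$$

**Proposition III.3.** *There are $C$ and $q\in(0,1)$, depending only on $n$ and $\bar b$, such that the following holds on every measured path with $\sup\|b\|\le\bar b$. For all integers $j\ge1$ and all $\tau\in[j,j+1]$,*

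$$\delta(\tau)\le C\Big(q^j+\sum_{i=1}^jq^{j-i}\epsilon_i\Big),\qquad\epsilon_j\le C\sup_{[j,j+1]}\delta. \tag{11}$$

*In particular, $\delta(\tau)\to0$ if and only if $\epsilon_j\to0$.*

*Proof.* By Proposition III.1(a), $\delta(\tau)=d_H(U_\tau,1)$. Below, $c$ and $C$ denote positive constants that depend only on $n$ and $\bar b$.

We first show that $G_{j,j+1}$ is a contraction. Let $G$ be the operator (8) over an interval of length $1/3$. Up to bounded factors, its weight $Z$ is an exponential martingale with bounded integrand in either direction of time. So the conditional second moments of $Z^{\pm1}$, given either endpoint, are at most $C$. Also $c\le\mathcal H_{1/3}\le C$. For $f\ge0$, the Cauchy–Schwarz inequality now gives

$$c\Big(\int\sqrt f\,d\sigma\Big)^2\le Gf\le C\|f\|_2,$$

and the same bounds hold for the adjoint. By duality, $\|Gf\|_2\le C\|f\|_1$ and $\|Gf\|_1\ge c\|f\|_1$.

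Suppose $\|f\|_1=1$. Two such steps produce a function $g\le C$ with $\|g\|_1\ge c$, and therefore with $\int\sqrt g\,d\sigma\ge c$. A third step gives $c\le G_{j,j+1}f\le C$. Thus $\delta(1)\le C$, and Lemma II.1 gives a contraction factor $q<1$.

Next we estimate $G_{s,\tau}1$ for $\tau-s\le1$. Put $\epsilon=\sup_{r\in[s,\tau]}\|A(s,r)\|\le\bar b^2$ and

$$\varphi_r=-\tfrac12v^\top A(s,r)v,\qquad H_r=\exp\Big(\varphi_r-\frac1{2n}\int_s^r\|b\|^2\Big).$$

Then $H_s=1$ and $\partial_rH=-\frac12(b\cdot v)^2H$. So $H$ solves (6) with the additional potential $-(\frac12\Delta\varphi+\frac12\|\nabla\varphi\|^2+b\cdot\nabla\varphi)$. As $A$ is traceless, $\Delta\varphi=-2n\varphi$. The additional potential is therefore bounded in absolute value by $C_1\epsilon$, where $C_1=n/2+\bar b^2/2+\bar b$. The Feynman–Kac formula and tracelessness give

$$d_H(G_{s,\tau}1,e^{\varphi_\tau})\le2C_1\epsilon\,(\tau-s),\qquad\tfrac12\|A(s,\tau)\|\le\operatorname{osc}\varphi_\tau\le\|A(s,\tau)\|. \tag{12}$$

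The triangle inequality now yields $\delta(\tau)\le\delta(j)+C\epsilon_j$ on $[j,j+1]$ and $\delta(j+1)\le q\delta(j)+C\epsilon_j$. Iteration proves the first bound in (11).

For the second bound, let $\bar\delta=\sup_{[j,j+1]}\delta$ and divide $[j,j+1]$ into $\lceil8C_1\rceil$ equal intervals. On one that starts at $s$, we have $d_H(G_{s,\tau}1,1)\le\delta(s)+\delta(\tau)\le2\bar\delta$. By (12), the supremum $\epsilon$ over this interval satisfies $\epsilon/2\le2\bar\delta+\epsilon/4$, so $\epsilon\le8\bar\delta$. Summing over the intervals completes the proof. $\square$

### C. Convergence analysis

Proposition III.3 asks for a motion that makes $b$ isotropic on average. Fix a concentration $K>0$ and a period $T>0$. Let $\omega(\tau)$ cycle through the $2(n-1)$ vectors $\pm\sqrt{n-1}\,e_i$, $i=2,\dots,n$, in legs of equal clock length and with period $T$. Put $\Omega=\omega e_1^\top-e_1\omega^\top$ and

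$$\zeta=z+(n-1)\tau=\log(y/y_0)+n\tau/2 .$$

The agent carries a frame $R\in SO(n)$ with arbitrary initial value. On the leg that starts at $\tau_k$, it uses

$$R_\tau=R_{\tau_k}e^{-(\zeta_\tau-\zeta_{\tau_k})\Omega},\qquad\hat v=Re_1,\qquad u=\frac{K\nu^2}y\,R\,\omega. \tag{13}$$

Thus it zigzags perpendicularly to its bearing estimate $\hat v$, at a speed inversely proportional to the range.

**Theorem III.4.** *For the system (1) under (13), there are $C$ and $q\in(0,1)$, depending only on $n$ and $K$, such that*

$$\mathbb E\,d_H(\rho_\tau,\pi_{K\hat v_\tau})\le C\,(q^\tau+T)\qquad\text{for all }\tau\ge1. \tag{14}$$

*Proof.* Itô's formula gives $dR=-R\Omega\,d\zeta+\frac12R\Omega^2d\tau$. Since $\Omega e_1=\omega$ and $\Omega^2e_1=-(n-1)e_1$, the process $\xi=K\hat v$ solves (5) with $w=KR\omega$. Hence $b=KR(e_1+\omega)$ has constant norm $\sqrt nK$, and

$$A(j,\tau)=K^2\int_j^\tau RER^\top ds,\qquad E=(e_1+\omega)(e_1+\omega)^\top-I .$$

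The matrix $E$ is $T$-periodic with zero mean, so $\mu=\int_j^\tau E\,ds$ satisfies $\|\mu\|\le nT$. Moreover,

$$d(R\mu R^\top)=RER^\top d\tau+R[\mu,\Omega]R^\top d\zeta+\tfrac12R\big[[\mu,\Omega],\Omega\big]R^\top d\tau .$$

Under $\mathbb P$, the process $\zeta$ is a Brownian motion plus a bounded drift. Integrating and applying Doob's inequality gives $\mathbb E\epsilon_j\le CT$. The claim follows from (11). $\square$

The constants in (14) do not depend on the prior or on the initial estimate. The density $\pi_{K\hat v}$ has a single mode, so no mirror hypothesis is needed.

In the plane, write $\hat v=(\cos\hat\theta,\sin\hat\theta)$ and $\omega=se_2$ with $s=\pm1$. Then (13) becomes

$$d\hat\theta=-s\,\frac{d(y^2)}{2y^2}.$$

This is the continuous-time form of the correction term of [1] with gain $\gamma=1/(2y^2)$. That value is the lower endpoint of the gain interval in [1, Prop. III.1] for motion perpendicular to the estimate. The prediction term of [1] becomes $-sK\,d\tau$, which has zero mean over a period.

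### D. Optimality analysis

It remains to compare (13) with other designs. Consider a policy with bounded $w$ and any $\mathcal Y$-progressively measurable estimate $\hat v\in\mathbb S$. For a horizon $\tau$, write $\langle f\rangle=\tau^{-1}\mathbb E\int_0^\tau f\,ds$ and define

$$\mathsf C=\langle\hat v\cdot v\rangle,\qquad\mathsf S=\langle1-(\hat v\cdot v)^2\rangle,\qquad\mathsf r=\langle w\cdot v\rangle,\qquad\mathsf P=\langle(w\cdot v)^2\rangle .$$

We measure the bearing error by the dispersion $\mathsf S/\mathsf C^2$, which approximates the mean square angle when errors are small. The numbers $\mathsf r$ and $\mathsf P$ are the mean and the mean square of the scaled radial velocity of the agent. An agent holding its distance would like both to be small, but it learns about the bearing through radial motion.

**Theorem III.5.** *Every policy with bounded $w$ and every estimate satisfy*

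$$(n-1)^2\,\frac{\mathsf C^2}{\mathsf S}\;\le\;\mathsf P-2(n-1)\,\mathsf r+\frac2\tau\int\rho_0\log\rho_0\,d\sigma. \tag{15}$$

*For every $\mathsf P_0>0$ there is a $K$ for which (13) gives $\mathsf P\to\mathsf P_0$, $\mathsf r\to0$ and $\mathsf S/\mathsf C^2\to(n-1)^2/\mathsf P_0$ as $\tau\to\infty$ and $T\to0$.*

*Proof.* Let $h$ be a bounded $\mathcal Y$-progressively measurable scalar process, and let $g=w+k\hat v$ with $k\in\mathbb R$. By conditioning on $z$ and applying Lemma II.3, we see that

$$L'=M_\tau(g)\exp\Big(-\int_0^\tau h\,dz-\frac12\int_0^\tau h^2ds\Big)$$

has $\mathbb Q$-mean one. Jensen's inequality gives $\mathbb E\log L'\le\mathbb E\log L_\tau$. Under $\mathbb P$, the drifts of $z$ and $N$ are $-w\cdot v$ and $-\Pi_vw$. With $D=\int\rho_0\log\rho_0\,d\sigma$, it follows that

$$\tau^{-1}\mathbb E\log L_\tau=D/\tau+\tfrac12\langle\|w\|^2\rangle,$$

$$\tau^{-1}\mathbb E\log L'=\big\langle\tfrac12\|\Pi_vw\|^2+h\,w\cdot v-\tfrac12h^2\big\rangle-\tfrac12k^2\mathsf S+(n-1)(\mathsf r+k\mathsf C).$$

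The posterior has a density, so $\mathsf S>0$. Choosing $k=(n-1)\mathsf C/\mathsf S$ gives

$$(n-1)^2\mathsf C^2/\mathsf S\le\langle(w\cdot v-h)^2\rangle-2(n-1)\mathsf r+2D/\tau. \tag{16}$$

For $h=0$ this is (15).

Let $C_K$ and $S_K$ be the means of $\hat v\cdot v$ and $1-(\hat v\cdot v)^2$ under $\pi_{K\hat v}$. Integrating $\Delta(\hat v\cdot v)$ by parts against this density gives $(n-1)C_K=KS_K$. In (13), $w\perp\hat v$ and $\|w\|^2=(n-1)K^2$. So under $\pi_{K\hat v}$ the variable $w\cdot v$ has mean zero and mean square $K^2S_K$. By (14),

$$(\mathsf C,\mathsf S,\mathsf r,\mathsf P)=(C_K,S_K,0,K^2S_K)+O(T+1/\tau).$$

Finally, $(n-1)^2C_K^2/S_K=K^2S_K=(n-1)KC_K$, which takes every positive value as $K$ varies. $\square$

## IV. Numerical Example

We compare (13) with all planar designs that obey the same speed limit $\|u\|\le K\nu^2/y$. The numbers below are evaluations of formulas, not simulations.

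For $n=2$, equation (2) gives $\mathsf r=-\tau^{-1}\mathbb E\log(y_\tau/y_0)$. We consider policies that do not recede in the long run, in the sense that $\liminf\mathsf r\ge0$. Take $h=\mathsf C\,w\cdot\hat v$ in (16). Since $\langle\|v-\mathsf C\hat v\|^2\rangle=1-\mathsf C^2$ and $\mathsf S\le1-\mathsf C^2$, we get $\mathsf C^2\le K^2(1-\mathsf C^2)^2+o(1)$. Therefore

$$\limsup_{\tau\to\infty}\mathsf C\le\frac{\sqrt{1+4K^2}-1}{2K}.$$

As $T\to0$, the long-run values for the zigzag are $\mathsf r=0$ and $\mathsf C=I_1(K)/I_0(K)$, where $I_0,I_1$ are modified Bessel functions. The table lists the error $1-\mathsf C$.

| $K$ | 2 | 5 | 10 | 100 |
|---|---|---|---|---|
| Lower bound | 0.219 | 0.0950 | 0.0488 | 0.00499 |
| Design (13), $T\to0$ | 0.302 | 0.1066 | 0.0514 | 0.00501 |

Both rows equal $1/(2K)+O(K^{-2})$. For instance, $\nu=0.1\ \mathrm{m/\sqrt s}$, a range of $10$ m and a speed of $0.1$ m/s give $K=100$. The limiting error of the one-angle estimator is then within one percent of the bound. We do not claim exact optimality under the speed limit.

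## V. Conclusion

For a Brownian landmark and noise-free ranges, the existence of an exact finite-dimensional bearing filter depends on how the agent moves. No smooth preplanned motion other than constant velocity admits one. Among the feedback laws $\dot u=F(\tau,y)$, exactly the inverse-cube laws do. In the limit of a fast zigzag and after a transient, one bearing describes the posterior and attains the trade-off (15).

The feedback designs serve one landmark at a time, and the constants in (14) may be large for large $K$. Open questions are the effect of range noise, the classification of general dynamic feedback laws, and whether a curved motion with bounded $w$ can have an exact finite-dimensional filter without passing to a limit.

## References

[1] M. Marcantoni, B. Jayawardhana and K. Bunte, "Range-only bearing estimator for localization and mapping," *IEEE Control Systems Letters*, 2023. arXiv:2304.08182.

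[2] E. Olson, J. J. Leonard and S. Teller, "Robust range-only beacon localization," *IEEE J. Oceanic Engineering*, vol. 31, 2006.

[3] J. Djugash and S. Singh, "A robust method of localization and mapping using only range," *Int. Symp. Experimental Robotics*, 2008.

[4] J.-L. Blanco, J. González and J.-A. Fernández-Madrigal, "A pure probabilistic approach to range-only SLAM," *IEEE Int. Conf. Robotics and Automation*, 2008.

[5] S. H. Dandach, B. Fidan, S. Dasgupta and B. D. O. Anderson, "A continuous time linear adaptive source localization algorithm, robust to persistent drift," *Systems & Control Letters*, vol. 58, 2009.

[6] P. Batista, C. Silvestre and P. Oliveira, "Single range aided navigation and source localization: Observability and filter design," *Systems & Control Letters*, vol. 60, 2011.

[7] V. E. Beneš, "Exact finite-dimensional filters for certain diffusions with nonlinear drift," *Stochastics*, vol. 5, 1981.

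[8] D. Brigo, "A finite dimensional filter with exponential conditional density," arXiv:0901.1952.

[9] M. Hazewinkel, S. I. Marcus and H. J. Sussmann, "Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem," *Systems & Control Letters*, vol. 3, 1983.

[10] F. Tronarp and S. Särkkä, "Continuous-discrete filtering and smoothing on submanifolds of Euclidean space," arXiv:2004.09335.

[11] L. C. G. Rogers and J. W. Pitman, "Markov functions," *Annals of Probability*, vol. 9, 1981.

[12] O. Kjellqvist, "Minimax dual control with finite-dimensional information state," arXiv:2312.05156.

[13] A. J. Viterbi, "Phase-locked loop dynamics in the presence of noise by Fokker–Planck techniques," *Proc. IEEE*, vol. 51, 1963.

[14] D. W. Berry and H. M. Wiseman, "Adaptive quantum measurements of a continuously varying phase," *Physical Review A*, vol. 65, 2002.

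[15] J. M. C. Clark, "The design of robust approximations to the stochastic differential equations of nonlinear filtering," in *Communication Systems and Random Process Theory*, 1978.

[16] E. Mayer-Wolf and M. Zakai, "On a formula relating the Shannon information to the Fisher information for the filtering problem," in *Filtering and Control of Random Processes*, Springer, 1984.

[17] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, 1957.

[18] E. P. Hsu, *Stochastic Analysis on Manifolds*. American Mathematical Society, 2002.
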